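\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,latexsym}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ra}{\rightarrow}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Nearly parametric kernel density estimates\\ in particle filter for a random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper asks how accurate a kernel density estimate can be after the
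particle filter has run for a long time. The signal is a random walk with a
Gaussian initial state, observed in Gaussian noise. For any step density with
a finite mean, it is shown that all Sobolev norms of the filtering densities
stay bounded in probability over time and that their Fourier transforms decay
exponentially. If the steps have an exponential moment and a characteristic
function whose modulus is bounded below by a negative power, the long-run
decay is no faster than $\exp(-|\omega|^{3/2+o(1)})$. For a family of
univariate steps containing the Laplace distribution, we find the exact
asymptotics of the smallest mean integrated squared error over all kernels
that do not depend on the particles. With $n$ particles, multinomial
resampling, centered steps and time $t\gg\sqrt{\log n}$, this error is
$(\log n)^{3/4}/n$ times an explicit random factor. The result is extended to
derivatives.
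\end{abstract}

\section{Introduction}
The particle filter represents a filtering distribution by $n$ random points.
When a density is needed, these points are commonly smoothed by a kernel. The
accuracy of the result depends on the Monte Carlo error of the filter and on
the smoothness of the filtering density. The latter is determined by the
model and by the observations, and it changes as the filter runs.

Approximations of filtering densities have been analyzed in
\cite{LeGland2004,Kunsch2005,Crisan2014}. Coufal \cite{Coufal2014,Coufal2016}
used Fourier analysis to bound the mean integrated squared error (MISE) by
$C_t^2n^{-2\beta/(2\beta+d)}$ when the filtering density at time $t$ is
$\beta$-Sobolev. He later gave a minimax lower bound over the Sobolev class
\cite{Coufal2019}. In \cite{Coufal2014}, he also proposed a condition under
which the filter should inherit the index $\beta$ from the transition kernel,
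and he asked when the Sobolev constant $L_t$ is uniform in time. In continuous
time, smoothness of the filter has been studied on finite horizons
\cite{Krylov2013,Crisan2015}. We know of no earlier determination of its
long-run Fourier decay for a signal driven by non-smooth noise.

We take the linear model from the example of \cite{Coufal2014}, keep its
Gaussian initial state and observation noise, and allow non-Gaussian steps.
Such random walks are standard models of trends with abrupt changes
\cite{Kitagawa1987}. We find that smoothness accumulates over time, and we
determine how far the accumulation goes.

There are two main results. The first concerns random walks in $\R^d$. For any
step density with a finite mean, $L_t$ is bounded in probability for
\textit{every} $\beta$, and the factor $n^{-2\beta/(2\beta+d)}$ can be
replaced by $o((\log n)^d/n)$. Conversely, suppose that the steps have an
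exponential moment and that the modulus of their characteristic function is
bounded below by a negative power. Then no kernel gives the rate
$(\log n)^{2d/3-\eps}/n$ uniformly in time.

The second result is exact. It concerns $d=1$ and steps that are sums of
exponential variables of both signs, for instance Laplace steps. Let $Q_k$ be
the sum of squared deviations of the last $k$ observations from their mean.
For typical observations, the characteristic function $\psi_t$ of the filter
satisfies
$$
-\log|\psi_t(\omega)|^2\sim\min_k\left(\frac{\omega^2}{k}+Q_k\right)
$$
at most large frequencies. For centered steps and large $t$, the right-hand
side is of order $|\omega|^{4/3}$. The best MISE is then of order
$(\log n)^{3/4}/n$, with a constant given by a functional of Brownian motion.
For Laplace steps, the condition of \cite{Coufal2014} allows only $\beta=1$,
that is, the rate $n^{-2/3}$. All our lower bounds on the MISE refer to the
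bootstrap filter with multinomial resampling and to kernels that do not depend
on the particles.

Sections~\ref{SecII} and \ref{SecIII} fix the notation and recall the tools.
Sections~\ref{SecIV} and \ref{SecV} contain the general bounds.
Section~\ref{SecVI} solves the example, and Section~\ref{SecVII} lists what
remains open.

\section{Particle filter}
\label{SecII}
\subsection{Filtering problem}
The signal and the observations take values in $\R^d$ and satisfy
\begin{equation}
\label{model}
X_t=FX_{t-1}+W_t,\qquad Y_t=X_t+V_t,\qquad t\in\N.
\end{equation}
The variables $X_0,W_t,V_t$ are independent, and $X_0,V_t$ are standard
normal. The steps $W_t$ have a common density $w$ with a finite mean and the
characteristic function $\wh w$. In Lemma~\ref{LemZ} and Theorem~\ref{ThUp},
$F$ is any regular matrix. \textit{Everywhere else, $F$ is the identity.}
The symbols $\PP,\EE$ refer to (\ref{model}). The symbol $\E$ refers to the
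particles, with the observations fixed.

Put $g_t(x)=\exp(-|x-y_t|^2/2)$ and write $\mu f$ for the integral of $f$ with
respect to a measure $\mu$. The prediction and filtering distributions
$\ov\pi_t,\pi_t$ have the densities
\begin{equation}
\label{filt}
\ov p_t(x)=\int w(x-Fx')p_{t-1}(x')\,dx',\qquad
p_t=\frac{g_t\ov p_t}{Z_t},\qquad Z_t=\ov\pi_tg_t\in(0,1].
\end{equation}
With $Y_0=y_0=0$, $\ov p_0\equiv(2\pi)^{-d/2}$ and $Z_0=1$, the second formula
also holds for $t=0$. If we put $V_0=-X_0$, then
$$
U_t=Y_t-FY_{t-1}=W_t+V_t-FV_{t-1},\qquad t\in\N,
$$
is a stationary sequence. We write
$e_\omega(x)=e^{\ii\langle\omega,x\rangle}$ and
$\psi_t(\omega)=\pi_te_\omega$.

\subsection{Particle filter}
The algorithm is that of \cite{Coufal2014}. It starts from $n$ independent
draws $x_0^i$ from $p_0$. At time $t$, each $x_{t-1}^i$ makes an independent
step to $\ov x_t^i$. The empirical measure of these points is $\ov\pi_t^n$,
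and weighting by $g_t$ gives
$\wh\pi_t^nf=\ov\pi_t^n(g_tf)/\ov\pi_t^ng_t$. Resampling draws
$x_t^1,\dots,x_t^n$ independently from $\wh\pi_t^n$. Their empirical measure
is $\pi_t^n$, and $\psi_t^n(\omega)=\pi_t^ne_\omega$.

Let $c_t\geq1$ be the least constant such that
\begin{equation}
\label{ct}
\max\{\E|\wh\pi_t^nf-\pi_tf|^2,\ \E|\pi_t^nf-\pi_tf|^2\}
\leq c_t^2\|f\|_\infty^2/n
\end{equation}
for all $n$ and all bounded complex Borel functions $f$. The standard
induction \cite[Section V]{Crisan2002} gives $c_t\leq1+2(c_{t-1}+1)/Z_t$ with
$c_0=1$. Hence $c_t\leq\prod_{s=1}^t(5/Z_s)$. A standard likelihood ratio
argument controls such products.

\begin{lemma}
\label{LemZ}
For each $\delta>0$ there is $M$ such that, for every $t$, with probability at
least $1-\delta$ we have $\prod_{j=0}^{k-1}Z_{t-j}^{-1}\leq M^k$ for all
$k=1,\dots,t$.
\end{lemma}

\pf
Let $q(u)$ be the density proportional to $e^{-|u|}$. The conditional density
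of $Y_s$ given $Y_{1:s-1}$ is $(2\pi)^{-d/2}Z_s$. Thus the ratio
$(2\pi)^{d/2}q(U_s)/Z_s$ has conditional mean one. By Markov's inequality, the
product of the last $k$ ratios is at most $2^{k+1}/\delta$ for all $k$, except
with probability $\delta/2$. By the maximal ergodic inequality in reversed
time, $\sum_{j<k}|U_{t-j}|\leq2k\,\EE|U_1|/\delta$ for all $k$, except with
probability $\delta/2$. The two bounds give the assertion.
\epf

\section{Kernel methods}
\label{SecIII}
\subsection{Fourier analysis}
As in \cite{Coufal2014}, a density with the characteristic function $\psi$
belongs to the Sobolev class $\mathcal P_{S(\beta,L)}$ if
$\int|\omega|^{2\beta}|\psi|^2d\omega\leq(2\pi)^dL^2$. We absorb the bandwidth
into the kernel and consider the estimates
$$
\hat p_t^n(x)=\frac1n\sum_{i=1}^nK(x-x_t^i),\qquad K\in L_2(\R^d).
$$
The kernel may depend on $n$, $t$, the model and the observations, but not on
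the particles. If $K_\F$ is its Fourier transform, then
\begin{equation}
\label{mise}
\E\int(\hat p_t^n-p_t)^2dx
=\frac1{(2\pi)^d}\int\E|K_\F\psi_t^n-\psi_t|^2\,d\omega.
\end{equation}
We denote the infimum of (\ref{mise}) over $K$ by $\MISE^*_{n,t}$. Following
Watson and Leadbetter \cite{Watson1963}, we minimize the integrand, which is
quadratic in $K_\F(\omega)$, at each frequency. This requires no independence
and gives
\begin{equation}
\label{WL}
\MISE^*_{n,t}\geq\frac1{(2\pi)^d}
\int\frac{|\psi_t|^2\,\var\,\psi_t^n}{\E|\psi_t^n|^2}\,d\omega.
\end{equation}
For the upper bounds, $K_\F$ will be the indicator of a ball. In the i.i.d.
case, this choice is well known to exploit fast Fourier decay
\cite{Davis1977}.

\subsection{Minimum modulus}
To use (\ref{WL}), we must bound $|\psi_t|$ from below on a large set. We use
the following form of Cartan's minimum modulus theorem
\cite[Chapter I, Theorem 11]{Levin1964}.

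\begin{lemma}
\label{Cartan}
Let $f$ be entire, $f(z_0)\neq0$ and $|f(z)|\leq e^N|f(z_0)|$ for
$|z-z_0|\leq6R$. Let $0<\vartheta\leq1/2$. Then
$|f(x)|\geq\vartheta^{C_0N}|f(z_0)|$ for all real $x$ with $|x-z_0|\leq R$,
outside a set of measure at most $\vartheta R$. The constant $C_0$ is
absolute.
\end{lemma}

\section{Sobolev character of filtering densities}
\label{SecIV}
We do not rely on the persistence theorem \cite[Theorem 8]{Coufal2014}. Its
proof bounds $|\psi_t|$ by a constant multiple of $|\ov\pi_te_\omega|$, which
already fails in the Kalman filter. In fact, the update spreads the Fourier
transform and the prediction damps it. The next two theorems bound the outcome
of this competition.

\begin{theorem}
\label{ThUp}
In the model (\ref{model}), let $F$ be regular and $\delta>0$.

\textnormal{(i)} For every $\beta\in\N$ there is $L$ such that
$\PP(p_t\in\mathcal P_{S(\beta,L)})\geq1-\delta$ for all $t$.

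\textnormal{(ii)} Let $|F^T\omega|\geq|\omega|$ for all $\omega$. For every
$a>0$ there is $C$ such that, for all $t$,
$$
\PP\big(|\psi_t(\omega)|\leq Ce^{-a|\omega|}\text{ for all }\omega\big)
\geq1-\delta.
$$
\end{theorem}

\pf
Let $\varphi$ be the standard normal density. Since
$g_t(x)=\int\varphi(\xi)e_\xi(x-y_t)\,d\xi$, formula (\ref{filt}) gives
$$
|\psi_t(\omega)|\leq Z_t^{-1}\int\varphi(\omega-\xi)\,|\wh w(\xi)|\,
|\psi_{t-1}(F^T\xi)|\,d\xi.
$$
Put $v(\omega)=(1+|\omega|)^{\beta+d}$ in (i) and $v(\omega)=e^{a|\omega|}$ in
(ii). In both cases $v(\omega)\leq v(\omega-\xi)v(\xi)$ and
$v(\xi)\leq Cv(F^T\xi)$. Let $N_t=\sup v|\psi_t|$, so that $N_0<\infty$. For
any $\eps>0$, the Riemann--Lebesgue lemma gives $|\wh w|\leq\eps$ outside a
ball. Inside the ball we use $|\psi_{t-1}|\leq1$. Hence
$$
N_t\leq C_1Z_t^{-1}(\eps N_{t-1}+C_\eps),
$$
where $C_1$ does not depend on $\eps$. Take $M$ from Lemma~\ref{LemZ} and
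$\eps=1/(2C_1M)$. On the event of that lemma, iteration yields
$N_t\leq2C_1MC_\eps+2^{-t}N_0$. Both assertions follow.
\epf

Part (i) answers the question on $L_t$ from \cite{Coufal2014} for the model
(\ref{model}), in the sense of boundedness in probability. From now on, $F$ is
the identity.

\begin{theorem}
\label{ThLow}
Let $\EE e^{\gamma|W_1|}<\infty$ and
$|\wh w(\omega)|\geq c(1+|\omega|)^{-\alpha}$ for some $\gamma,c,\alpha>0$.
Then
$$
\lim_{|\omega|\ra\infty}\ \sup_{t\geq\sqrt{|\omega|}}
\PP\Big(|\psi_t(\omega)|<\exp\big(-|\omega|^{3/2}\log^7|\omega|\big)\Big)=0.
$$
\end{theorem}

\pf
Let $r=|\omega|$ be large, $k=\lceil\sqrt r\,\rceil$ and $s=t-k$. Write
$X=X_{s+1:t}$ and $Y=Y_{s+1:t}$, regarded as vectors in $\R^{dk}$. A prime
denotes conditioning on $Y_{1:s}$. For $z\in\C^{dk}$, define
$$
\Psi(z)=\EE'\big[e_\omega(X_t)\exp(-(z-X)^T(z-X)/2)\big].
$$
This function is entire and $|\Psi(z)|\leq\exp(|\mathrm{Im}\,z|^2/2)$.
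Moreover, $\psi_t(\omega)=\Psi(Y)/(Z_{s+1}\cdots Z_t)$, so that
$|\psi_t(\omega)|\geq|\Psi(Y)|$. We first find a complex point at which $\Psi$
is not too small, and then move from it to $Y$.

Let $\eta=(\omega/k,\dots,\omega/k)$, so that $|\eta|^2\leq r^{3/2}$. For real
$y$,
\begin{equation}
\label{shift}
(2\pi)^{-dk/2}e^{-\ii\langle\eta,y\rangle-|\eta|^2/2}\,\Psi(y-\ii\eta)
=\EE'\big[e_\omega(X_t)e^{-\ii\langle\eta,X\rangle}\varphi(y-X)\big].
\end{equation}
The modulus of the right-hand side is at most the conditional density of $Y$.
Its integral over $y$ equals $\prod_{j=1}^{k-1}\wh w(j\omega/k)$, whose modulus
is at least $r^{-C_1k}$.

Let $B$ consist of those $y$ whose $k$ blocks all lie within $k\log^2r$ of
$Y_s$. Its volume is at most $r^{dk}$. The exponential moment gives
$\PP(X\notin B\text{ or }Y\notin B)\leq C^ke^{-\gamma k\log^2r}$. By Markov's
inequality, with probability tending to one we have both $X\in B$ and
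$\PP'(Y\notin B)\leq r^{-C_1k}/2$. Fix such $X$ and $Y_{1:s}$. By
(\ref{shift}), some $y^0\in B$ satisfies
$$
|\Psi(y^0-\ii\eta)|\geq r^{-Ck}\geq\exp(-r^{3/2}).
$$

We now apply Lemma~\ref{Cartan} three times. First take
$f(z)=\Psi(y^0-z\eta)$, $z_0=\ii$, $R=2$ and $\vartheta=1/2$. This gives a real
point $y^1$ with
$$
|\Psi(y^1)|\geq\exp(-Cr^{3/2}),\qquad|X-y^1|\leq Cr^{3/4}\log^2r.
$$
Next take $f(z)=\Psi(y^1+z(X-y^1))$, $z_0=0$, $R=1$ and $\vartheta=1/r$. Some
$z\in[1-2/r,1]$ is not exceptional. This gives a real point $y^2$ with
$$
|\Psi(y^2)|\geq\exp(-Cr^{3/2}\log^5r),\qquad|X-y^2|\leq1.
$$
Finally take $f(z)=\Psi(y^2+zu)$ for each real unit vector $u$, with $z_0=0$,
$R=k$ and $\vartheta=1/r$. The norm of a standard normal vector in $\R^{dk}$
is independent of its direction, has density at most one, and exceeds $k$ with
probability at most $d/k$. Hence the set where
$|\Psi|<\exp(-Cr^{3/2}\log^6r)$ has $\mathcal N(y^2,I)$-measure at most
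$d/k+k/r$.

Given $X$ and $Y_{1:s}$, the law of $Y$ is $\mathcal N(X,I)$. By the
Cauchy--Schwarz inequality, it gives the same set a probability of at most
$\sqrt{e(d/k+k/r)}$. This tends to zero.
\epf

\section{Particle filter and kernel methods}
\label{SecV}
The two theorems translate into bounds on the error of kernel estimates.

\begin{theorem}
\label{ThGen}
Consider the random walk (\ref{model}) and let $\eps,\delta>0$.

\textnormal{(i)} There is $n_0$ such that, for all $n\geq n_0$ and all $t$,
$$
\PP\big(\MISE^*_{n,t}\leq\eps\,c_t^2(\log n)^d/n\big)\geq1-\delta.
$$

\textnormal{(ii)} Under the assumptions of Theorem~\ref{ThLow} and for
$t=\lceil\sqrt{\log n}\,\rceil$,
$$
\lim_{n\ra\infty}\PP\big(\MISE^*_{n,t}\geq(\log n)^{2d/3-\eps}/n\big)=1.
$$
\end{theorem}

\pf
(i) Let $K_\F$ be the indicator of $|\omega|\leq a^{-1}\log n$. By (\ref{ct}),
this ball contributes at most $c_t^2(a^{-1}\log n)^d/n$ to (\ref{mise}). On the
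event of Theorem~\ref{ThUp}(ii), its complement contributes at most
$C^2n^{-1}\int e^{-a|\omega|}d\omega$. It remains to take $a$, and then $n$,
large.

(ii) We may assume that $\eps<1$. Put $r=(\log n)^{2/3-\eps/(2d)}$ and consider
the shell $r/2\leq|\omega|\leq r$. By Theorem~\ref{ThLow}, Fubini's theorem and
Markov's inequality, with probability tending to one we have
$|\psi_t|\geq n^{-1/4}$ on at least half of the shell. By Lemma~\ref{LemZ} and
Theorem~\ref{ThUp}, with probability tending to one we also have
$c_t\leq n^{1/4}$, and $|\psi_t|\leq1/4$ on the whole shell.

On that half, (\ref{ct}) bounds both $\E|\psi_t^n|^2$ and
$\E|\wh\pi_t^ne_\omega|^2$ by $4|\psi_t|^2\leq1/4$. The last resampling step
alone gives
$$
\var\,\psi_t^n\geq(1-\E|\wh\pi_t^ne_\omega|^2)/n\geq3/(4n).
$$
Thus the integrand of (\ref{WL}) is at least $3/(16n)$ on a set of measure
$cr^d$.
\epf

The exponent of the logarithm is left between $2d/3$ and $d$, and part (i)
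still contains $c_t$. Both points are resolved in the following example.

\section{Example}
\label{SecVI}
\subsection{Steps and observation histories}
Let $d=1$, $\beta\in\N$ and
\begin{equation}
\label{steps}
\wh w(\omega)=\prod_{l=0}^{\beta}\frac1{1-\ii\theta_l\omega},\qquad
\theta_l\in\R\setminus\{0\},\quad\theta_0>0>\theta_1.
\end{equation}
Thus $w=w_{\theta_0}*\dots*w_{\theta_\beta}$, where $w_\theta$ is the density
of $\theta$ times a standard exponential variable. The steps have the mean
$\mu=\sum\theta_l$ and the variance $\sigma^2=\sum\theta_l^2$. The density $w$
is $\beta$-Sobolev but not $(\beta+1)$-Sobolev. Laplace steps correspond to
$\beta=1$ and $\theta_1=-\theta_0$.

Fix $t\geq1$ and the observations, with $y_0=0$. Put
$\Delta_s=|y_s-y_{s-1}|$ and, for $k=1,\dots,t+1$,
$$
\ov y_k=\frac1k\sum_{j=0}^{k-1}y_{t-j},\qquad
Q_k=\sum_{j=0}^{k-1}(y_{t-j}-\ov y_k)^2.
$$
The results are expressed through the functions
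$$
I(\omega)=\min_{1\leq k\leq t+1}\Big(\frac{\omega^2}k+Q_k\Big),\qquad
R(\ell)=\max_{1\leq k\leq t+1}\sqrt{k(\ell-Q_k)_+}\,,\quad\ell>0.
$$
Note that $I(\omega)\leq\ell$ if and only if $|\omega|\leq R(\ell)$, and that
$R(\ell)\geq\sqrt\ell$.

\begin{definition}
The history $y_{1:t}$ is $M$-regular, $M\geq2$, if
$\sum_{j=0}^{k-1}\Delta_{t-j}^2\leq Mk$ for $1\leq k\leq t$, and
$Q_k\geq k^{3/2}$ for $M\leq k\leq t+1$.
\end{definition}

\begin{lemma}
\label{LemReg}
We have $\lim_{M\ra\infty}\inf_t\PP(Y_{1:t}\text{ is $M$-regular})=1$.
\end{lemma}

\pf
The first condition is handled by the maximal ergodic inequality. For the
second, note that $Q_k$ is nondecreasing and
$$
Q_{2l}\geq\frac12\sum_{j=0}^{l-1}(Y_{t-j}-Y_{t-j-l})^2.
$$
Each difference is a sum of $l$ steps and an independent variable. Its density
is therefore at most $\int|\wh w|^l\leq Cl^{-1/2}$, and its modulus is below
$l^{1/3}$ with probability at most $Cl^{-1/6}$. Applying Markov's inequality to
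the number of such differences, we get $Q_{2l}\geq l^{5/3}/4$ except with
probability $Cl^{-1/6}$. It suffices to sum over the powers of two with
$M/4\leq l\leq(t+1)/2$.
\epf

In the rest of the section, the positive constants $c,C$ depend only on $w$
and $M$. All asymptotic estimates for fixed observations are uniform over $t$
and over $M$-regular histories.

The logarithm of $w_{\theta_0}*w_{\theta_1}$ is Lipschitz with the constant
$\kappa=\max\{1/\theta_0,1/|\theta_1|\}$. Mixing translates preserves this
property, so it holds for $w$ and for every $\ov p_s$. If $\log u$ is
$2\kappa$-Lipschitz, comparison of $u(x)$ with $u(y_s)$ shows that
\begin{equation}
\label{minor}
\frac{g_s(x)u(x)}{\int g_su}\geq c\qquad\text{for }|x-y_s|\leq1.
\end{equation}
In particular, $p_s\geq c$ on this interval for all $s\geq0$. It follows that
$Z_s\geq ce^{-\kappa\Delta_s}$. For a regular history, this gives
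\begin{equation}
\label{Zprod}
\prod_{j=0}^{k-1}Z_{t-j}^{-1}\leq C^k,\qquad1\leq k\leq t+1.
\end{equation}

\subsection{Exact decay of the characteristic function}
\begin{theorem}
\label{ThDecay}
Assume (\ref{steps}). For every $M$ and $\eps\in(0,1)$ there is $r_0$ such
that, for all $t$, all $M$-regular histories and all $r\geq r_0$:

\textnormal{(i)} $|\psi_t(r)|^2\leq e^{-(1-\eps)I(r)}$;

\textnormal{(ii)} $|\psi_t(\omega)|^2\geq e^{-(1+\eps)I(\omega)}$ for all
$\omega\in[r,r+1]$ outside a set of measure at most~$\eps$.
\end{theorem}

\pf
Write $I_k=r^2/k+Q_k$. Distinguishing whether $k\leq\sqrt r$, and then whether
$k\leq r^{4/5}$, we obtain for large $r$
\begin{equation}
\label{Ibig}
I_k\geq r^{1/4}k,\qquad I_k\geq r^{6/5}.
\end{equation}
Thus $k\log r$ and $r$ are $o(I_k)$, uniformly in $k$. For $k\leq t$, put
$D_k=y_{t-k}-\ov y_k$. Then $|D_k|\leq Ck$ and
\begin{equation}
\label{Dk}
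\ov y_{k+1}-\ov y_k=\frac{D_k}{k+1},\qquad
Q_{k+1}-Q_k=\frac{kD_k^2}{k+1}\geq\frac{D_k^2}2.
\end{equation}

\textit{Step 1. A chain of differential equations.}
Let $\varphi_{1/k}$ be the $\mathcal N(0,1/k)$ density. For a bounded function
$u$, define the entire functions
$$
T_ku(\omega)=(u*\varphi_{1/k})\Big(\ov y_k+\frac{\ii\omega}k\Big),\qquad
G_k(\omega)=\frac1{\sqrt k}
\exp\Big(\ii\omega\ov y_k-\frac{\omega^2}{2k}-\frac{Q_k}2\Big).
$$
Completing the square gives
$$
\int e^{\ii\omega x}u(x)\prod_{j=0}^{k-1}g_{t-j}(x)\,dx
=\sqrt{2\pi}\,G_k(\omega)\,T_ku(\omega).
$$
Put $A_k=T_k\ov p_{t-k+1}$ for $k\leq t+1$, $B_k=T_kp_{t-k}$ for $k\leq t$, and
$B_{t+1}=0$. Then $A_{t+1}\equiv(2\pi)^{-1/2}$, and the update formula becomes
\begin{equation}
\label{chain}
f:=\frac{\psi_t}{G_1}=\frac{\sqrt{2\pi}}{Z_t}A_1,\qquad
Z_{t-k}G_kB_k=G_{k+1}A_{k+1},\quad k\leq t.
\end{equation}
On the real axis, $|\psi_t(\omega)|=e^{-\omega^2/2}|f(\omega)|$.

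The operator $1+\theta\,d/dx$ inverts convolution with $w_\theta$. Hence, for a
bounded density $u$, the functions $a=T_k(w_\theta*u)$ and $b=T_ku$ satisfy
\begin{equation}
\label{ode}
a-\ii\theta k\,a'=b,\qquad0<a(0)\leq1/|\theta|.
\end{equation}
The solution is
\begin{equation}
\label{duh}
a(\omega)=e^{-\ii\omega/(\theta k)}a(0)
+\frac{\ii}{\theta k}\int_0^\omega
e^{-\ii(\omega-\xi)/(\theta k)}b(\xi)\,d\xi.
\end{equation}
By the prediction formula, $\beta+1$ such steps lead from $B_k$ to $A_k$.

\textit{Step 2. The upper bound.}
Let $\|\cdot\|_r$ be the supremum over the rectangle
$|\mathrm{Re}\,\omega|\leq r$, $|\mathrm{Im}\,\omega|\leq13$. Formula
(\ref{duh}) gives $\|A_k\|_r\leq Cr^{\beta+1}(1+\|B_k\|_r)$, which also holds
for $k=t+1$. By (\ref{Dk}), for $|\mathrm{Im}\,\omega|\leq13$,
\begin{equation}
\label{ratio}
\log\Big|\frac{G_{k+1}(\omega)}{G_k(\omega)}\Big|
=\frac{\mathrm{Re}(\omega^2)}{2k(k+1)}-\frac{Q_{k+1}-Q_k}2+O(1).
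\end{equation}
On the rectangle, this is at most $C-(I_{k+1}-I_k)/2$. Define
$$
\Lambda_k=(\beta+2)k\log r-\sum_{j=0}^{k-1}\log Z_{t-j}.
$$
Its increments are at least $3\log r$, and $\Lambda_k\leq Ck\log r$ by
(\ref{Zprod}). For large $r$, (\ref{chain}) now gives
$$
\|B_k\|_r\leq
e^{\Lambda_{k+1}-\Lambda_k-(I_{k+1}-I_k)/2}(1+\|B_{k+1}\|_r),
$$
and by iteration
\begin{equation}
\label{Bk}
\|B_k\|_r\leq\sum_{l=k+1}^{t+1}e^{\Lambda_l-\Lambda_k-(I_l-I_k)/2}.
\end{equation}
Since $I_1=r^2$ and $\Lambda_l+l=o(I_l)$ uniformly in $l$, we obtain
\begin{equation}
\label{fup}
\|f\|_r\leq e^{r^2/2}\sum_{l=1}^{t+1}e^{\Lambda_l-I_l/2}
\leq\exp\Big(\frac{r^2}2-\frac{1-o(1)}2I(r)\Big).
\end{equation}
This proves (i).

\textit{Step 3. A link of the chain without cancellation.}
Fix $\lambda\in(0,1/4)$ and choose $k\leq t+1$ that minimizes
$J_k=I_k-\lambda Q_k-4\Lambda_k$. Then
$(1-\lambda-o(1))I_k\leq J_k\leq I(r)$. For large $r$, it follows that
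\begin{equation}
\label{kgood}
k\leq I_k\leq(1+2\lambda)I(r)\leq2r^2.
\end{equation}

Suppose first that $k\leq t$. For $l>k$, minimality and (\ref{Dk}) give
$I_l-I_k\geq\lambda D_k^2/2+4(\Lambda_l-\Lambda_k)$. By (\ref{Bk}),
$$
\|B_k\|_r\leq2r^{-3}e^{-\lambda D_k^2/4}.
$$
Choose $\theta\in\{\theta_0,\theta_1\}$ with $\theta D_k\leq0$, and let
$a=T_k(w_\theta*p_{t-k})$. We claim that $a(0)\geq ce^{-\kappa|D_k|}$. If
$\theta>0$, then $\ov y_k\geq y_{t-k}$. By (\ref{minor}), the density
$p_{t-k}*\varphi_{1/k}$ gives mass at least $c$ to $(y_{t-k}-2,y_{t-k})$. For
$x$ in this interval, $w_\theta(\ov y_k-x)\geq ce^{-\kappa|D_k|}$, and the
claim follows. The case $\theta<0$ is symmetric.

For real $\omega$, the first term of (\ref{duh}) has the constant modulus
$a(0)$. Since $\kappa|D_k|-\lambda D_k^2/4\leq\kappa^2/\lambda$, we conclude
that for large $r$
\begin{equation}
\label{abig}
|a(r)|\geq ce^{-\kappa|D_k|}-Cr^{-2}e^{-\lambda D_k^2/4}
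\geq\frac c2e^{-\kappa|D_k|}\geq e^{-Ck}.
\end{equation}
If $k=t+1$, we take $a=A_{t+1}$, and $|a(r)|\geq e^{-Ck}$ is immediate.

\textit{Step 4. Return to the present time.}
By (\ref{chain}) and (\ref{ode}), the function $a$ is obtained from $A_1$ by at
most $(\beta+1)k$ operators $1-\ii\theta_lj\,d/d\omega$ with $j\leq k$,
interlaced with multiplications by $Z_{t-j}G_j/G_{j+1}$, $j<k$. Start with the
disc $|\omega-r|\leq1$ and reduce its radius by $1/((\beta+1)k)$ at each
differentiation. By Cauchy's estimate, each operator increases the supremum by
a factor of at most $Ck^2$.

On this disc, $\mathrm{Re}(\omega^2)\geq r^2-2r$. By (\ref{ratio}) and
$Z_{t-j}\leq1$, the multiplications together contribute at most
$C^k\exp((I_k-r^2)/2+r)$. As $|f|\geq|A_1|$, formulas (\ref{abig}),
(\ref{kgood}) and (\ref{Ibig}) yield, for large $r$,
\begin{align*}
\max_{|\omega-r|\leq1}|f(\omega)|
&\geq\exp\Big(\frac{r^2-I_k}2-r-Ck\log(2k)\Big)\\
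&\geq\exp\Big(\frac{r^2}2-\frac{1+3\lambda}2I(r)\Big).
\end{align*}

\textit{Step 5. From one point to most real frequencies.}
Use (\ref{fup}) with $r+13$ in place of $r$. Since $I$ is increasing on
$(0,\infty)$ and $r=o(I(r))$, we get $|f|\leq\exp(r^2/2-(1-\lambda)I(r)/2)$ on
the disc $|\omega-r|\leq13$. Apply Lemma~\ref{Cartan} at the maximizer from
Step~4, with radius $2$, $N=2\lambda I(r)$ and $\vartheta=\eps/2$. Outside a
set of measure $\eps$, every $\omega\in[r,r+1]$ satisfies
$$
-\log|\psi_t(\omega)|^2\leq
3r+\big(1+3\lambda+4C_0\lambda\log(2/\eps)\big)I(r).
$$
Taking $\lambda$ small and then $r$ large proves (ii).
\epf

\subsection{Convergence of the particle filter}
We need a version of (\ref{ct}) with a constant independent of time. The proof
uses the telescoping argument of Del Moral and Guionnet \cite{DelMoral2001}.
Localization by the likelihood has been used for stability in non-compact
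spaces in \cite{Douc2014,DelMoral2026}. Our observations are non-stationary and
have unbounded increments, so we give a direct proof.

Put $\wh\pi_0^n=\pi_0$. Conditionally on the run up to $\wh\pi_{s-1}^n$, the
points $\ov x_s^i$ are independent with the density $q_s=w*\wh\pi_{s-1}^n$, and
$\log q_s$ is $\kappa$-Lipschitz. We also write $q_s$ for the corresponding
measure, and $Sf(x)=\int w(x'-x)f(x')\,dx'$.

\begin{lemma}
\label{LemPF}
There are $C$ and $n_0$ such that, for all $n\geq n_0$, all $t$, all
$M$-regular histories and all bounded $f$, each of the errors
$$
(\wh\pi_{t-1}^n-\pi_{t-1})f,\quad(\ov\pi_t^n-\ov\pi_t)f,\quad
(\wh\pi_t^n-\pi_t)f,\quad(\pi_t^n-\pi_t)f
$$
has $L_4$ norm at most $C\|f\|_\infty/\sqrt n$.
\end{lemma}

\pf
\textit{Step 1. The particles follow the observations.}
Put
$$
\Gamma_s=\int e^{4\kappa|x-y_s|}\,\wh\pi_{s-1}^n(dx)=e^{4\kappa z},\qquad
\nu(v)=\int_{|x-y_s|\leq v}q_s(x)\,dx,\quad v\geq1,
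$$
and condition on the run up to $\wh\pi_{s-1}^n$. Choose $\gamma\in(0,4\kappa]$
with $\EE e^{\gamma|W_1|}<\infty$. The Markov and Jensen inequalities give
$1-\nu(v)\leq Ce^{-\gamma(v-z)}$. Also, at least half of the mass of
$\wh\pi_{s-1}^n$ lies within $z+C$ of $y_s$. Together with
$w(x)\geq ce^{-\kappa|x|}$, this gives $\nu(v)\geq ce^{-\kappa|v-z|}$. Thus
$$
1-\nu(v)\leq H(v-z),\qquad
H(x)=\min\{Ce^{-\gamma x},\,1-ce^{-\kappa|x|}\}\in(0,1).
$$

The number of points $\ov x_s^i$ within $v$ of $y_s$ is binomial with the
parameters $n$ and $\nu=\nu(v)$. It is below $n\nu/2$ with probability at most
$(1-\nu)^{cn}$. To see this, use the Chernoff bound $e^{-n\nu/8}$ if
$\nu\leq15/16$, and the bound $2^n(1-\nu)^{n/2}$ otherwise. Outside this event,
$\ov\pi_s^ng_s\geq\nu e^{-v^2/2}/2$. Further,
$q_s(y_s\pm(v+u))\leq e^{\kappa(u+1)}\nu$ for $u\geq0$. With $a=4\kappa+1$, the
conditional mean of $\wh\pi_s^n\{|x-y_s|>v+a\}$ is therefore at most
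$$
H(v-z)^{cn}+4\int_a^\infty e^{-vu-u^2/2+\kappa(u+1)}du
\leq H(v-z)^{cn}+Ce^{-av}.
$$
Integrating against $4\kappa e^{4\kappa(v+a)}dv$ over $v\geq1$, we obtain
$$
\E\Gamma_{s+1}\leq e^{4\kappa\Delta_{s+1}}(C+\eps_n\E\Gamma_s),\qquad
\eps_n=C\int_\R e^{4\kappa x}H(x)^{cn}dx.
$$
Here $\eps_n\ra0$ by dominated convergence, and
$\Gamma_1\leq Ce^{4\kappa\Delta_1}$. Consequently,
$$
\E\Gamma_s\leq C\sum_{j=1}^s\eps_n^{j-1}
e^{4\kappa(\Delta_{s-j+1}+\dots+\Delta_s)}.
$$
By regularity and the Cauchy--Schwarz inequality, the sum of the increments is
at most $\sqrt{jM(t-s+j)}\leq\delta(t-s+j)+Mj/\delta$ for any $\delta>0$. Hence
\begin{equation}
\label{Gam}
\E\Gamma_s\leq C_\delta e^{4\kappa\delta(t-s)},\qquad
1\leq s\leq t,\quad n\geq n_0(\delta).
\end{equation}

\textit{Step 2. Old errors are forgotten.}
Let $\tau\in\{t-1,t\}$. Put $b_\tau=1$, $f_\tau=f$ and, backwards in time,
$$
b_{s-1}=S(g_sb_s),\qquad f_{s-1}=S(g_sb_sf_s)/b_{s-1}.
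$$
Each $\log b_s$ is $\kappa$-Lipschitz. By (\ref{minor}), $f_{s-1}(x)$ is the
mean of $f_s$ under a density that is at least $c$ on $[y_s-1,y_s+1]$, whatever
$x$ is. Thus the range of $f_s$ has diameter at most
$2\lambda^{\tau-s}\|f\|_\infty$ for a constant $\lambda<1$.

Let $\Phi_s=\wh\pi_s^n(b_sf_s)/\wh\pi_s^nb_s$. Then $\Phi_0=\pi_\tau f$ and
$\Phi_\tau=\wh\pi_\tau^nf$. With $u=g_sb_s/b_s(y_s)\leq C$, we have
$$
\Phi_s=\frac{\ov\pi_s^n(uf_s)}{\ov\pi_s^nu},\qquad
\Phi_{s-1}=\frac{q_s(uf_s)}{q_su}.
$$
The function $h=f_s-\Phi_{s-1}$ satisfies $q_s(uh)=0$ and
$\|h\|_\infty\leq2\lambda^{\tau-s}\|f\|_\infty$. Moreover,
$$
|\Phi_s-\Phi_{s-1}|\leq
\frac{|\ov\pi_s^n(uh)|+\|h\|_\infty|\ov\pi_s^nu-q_su|}{q_su}.
$$
The numerator has conditional $L_4$ norm at most $C\|h\|_\infty/\sqrt n$. By
Jensen's inequality,
$$
q_su\geq c\int e^{-\kappa|x-y_s|}\,\wh\pi_{s-1}^n(dx)\geq c\,\Gamma_s^{-1/4}.
$$
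By (\ref{Gam}), the $L_4$ norm of $\Phi_s-\Phi_{s-1}$ is thus at most
$C_\delta\lambda^{\tau-s}e^{\kappa\delta(t-s)}\|f\|_\infty/\sqrt n$. Choose
$\delta$ with $\lambda e^{\kappa\delta}<1$ and sum over $s$. This bounds the
first and the third error. The second and the fourth differ from
$(\wh\pi_{t-1}^n-\pi_{t-1})Sf$ and $(\wh\pi_t^n-\pi_t)f$, respectively, by
averages of $n$ conditionally independent centered variables bounded by
$2\|f\|_\infty$.
\epf

At high frequencies, only the last cycle of the filter contributes to the
error. Put $\rho_t=\ov\pi_t(g_t^2)/Z_t^2$. For a regular history,
$1\leq\rho_t\leq1/Z_t\leq C$.

\begin{lemma}
\label{LemVar}
Under the conditions of Lemma~\ref{LemPF} and for $|\omega|\geq1$, both
$n\,\E|\psi_t^n(\omega)-\psi_t(\omega)|^2$ and $n\,\var\,\psi_t^n(\omega)$ are
equal to $1+\rho_t+O(|\omega|^{-1}+n^{-1/2})$.
\end{lemma}

\pf
The total variation of $x'\mapsto w(x'-x)g_t(x')$ is bounded uniformly in $x$.
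Integration by parts gives $\|S(g_te_\omega)\|_\infty\leq C/|\omega|$, and so
$|\psi_t(\omega)|\leq C/|\omega|$. Put $f=g_t(e_\omega-\psi_t(\omega))/Z_t$.
Then $\|f\|_\infty\leq C$, $\ov\pi_tf=0$ and $\|Sf\|_\infty\leq C/|\omega|$. We
have the identity
\begin{align*}
\psi_t^n(\omega)-\psi_t(\omega)
={}&(\pi_t^n-\wh\pi_t^n)e_\omega+(\ov\pi_t^n-q_t)f
+(\wh\pi_{t-1}^n-\pi_{t-1})Sf\\
&+(\wh\pi_t^ne_\omega-\psi_t(\omega))(1-\ov\pi_t^ng_t/Z_t).
\end{align*}
By Lemma~\ref{LemPF}, the last two terms have $L_2$ norms at most
$C/(|\omega|\sqrt n)$ and $C/n$. The first two are centered and orthogonal.
Their second moments, multiplied by $n$, are
$$
1-\E|\wh\pi_t^ne_\omega|^2\qquad\text{and}\qquad
\E\big[q_t|f|^2-|q_tf|^2\big].
$$
By Lemma~\ref{LemPF} again, these equal $1$ and $\rho_t$, respectively, up to
$O(|\omega|^{-1}+n^{-1/2})$.
\epf

\subsection{Exact error of kernel density estimates}
\begin{theorem}
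\label{ThMise}
Assume (\ref{steps}). For every $M$ and $\eps\in(0,1)$ there is $n_0$ such
that, for all $n\geq n_0$, all $t$ and all $M$-regular histories,
$$
(1-\eps)\frac{1+\rho_t}{\pi n}R_-\leq\MISE^*_{n,t}
\leq(1+\eps)\frac{1+\rho_t}{\pi n}R_+,
$$
where $R_\pm=R((1\pm\eps)\log n)$. The upper bound is achieved by the kernel
$K(x)=\sin(R_+x)/(\pi x)$.
\end{theorem}

\pf
Let $\delta>0$ be small in terms of $\eps$, and use Theorem~\ref{ThDecay} with
$\delta$ in place of $\eps$. Recall that $|\psi_t|$ is even and that
$R_\pm\ra\infty$ uniformly.

For the stated kernel, $K_\F$ is the indicator of $[-R_+,R_+]$. By
Lemmas~\ref{LemPF} and \ref{LemVar}, this interval contributes
$(1+o(1))(1+\rho_t)R_+/(\pi n)$ to (\ref{mise}). Outside it,
$I(\omega)>(1+\eps)\log n$. If $(1-2\delta)(1+\eps)\geq1$, then
Theorem~\ref{ThDecay}(i) and (\ref{Ibig}) give there
\begin{equation}
\label{tail}
|\psi_t(\omega)|^2\leq n^{-1}\exp(-\delta|\omega|^{6/5}).
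\end{equation}
The remaining frequencies thus contribute $O(1/n)=o(R_+/n)$.

For the lower bound, Theorem~\ref{ThDecay}(ii) gives
$$
|\psi_t(\omega)|^2\geq n^{-(1+\delta)(1-\eps)}\geq n^{-1+\eps/2}
$$
on $[-R_-,R_-]$, except for a fraction $\delta+o(1)$ of this interval. Where
this bound holds, Lemma~\ref{LemPF} yields
$\E|\psi_t^n|^2\leq(1+Cn^{-\eps/4})^2|\psi_t|^2$. If also
$|\omega|\geq\sqrt{R_-}$, Lemma~\ref{LemVar} shows that the integrand of
(\ref{WL}) is at least $(1-o(1))(1+\rho_t)/n$. Integration gives the
assertion.
\epf

It remains to evaluate $R$ for observations drawn from the model. For a
standard Brownian motion $B$, put
$$
\mathcal Q(u)=\int_0^uB_s^2\,ds-\frac1u\Big(\int_0^uB_s\,ds\Big)^2,\qquad
\Xi=\sup_{u>0}\sqrt{u(1-\mathcal Q(u))_+}\,.
$$
The process $\mathcal Q$ is nondecreasing, $\mathcal Q(0+)=0$, and
$\mathcal Q(u)$ has the law of $u^2\mathcal Q(1)$. Hence
$\mathcal Q(u)\ra\infty$ and $0<\Xi<\infty$ almost surely.

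\begin{theorem}
\label{ThLimit}
Assume (\ref{steps}). Let $t=t(n)$, $n\ra\infty$ and
$\mathcal E_n=\pi n\,\MISE^*_{n,t}/(1+\rho_t)$.

\textnormal{(i)} If $\mu=0$ and $t/\sqrt{\log n}\ra\infty$, then
$$
\frac{\mathcal E_n}{(\log n)^{3/4}}\ra\frac{\Xi}{\sqrt\sigma}
\quad\text{in distribution}.
$$

\textnormal{(ii)} If $\mu\neq0$ and $t/(\log n)^{1/3}\ra\infty$, then
$$
\frac{\mathcal E_n}{(\log n)^{2/3}}\ra
\frac{\sqrt3}2\Big(\frac3{\mu^2}\Big)^{1/6}\quad\text{in probability}.
$$

\textnormal{(iii)} If $t$ is fixed, then
$\mathcal E_n/\sqrt{\log n}\ra\sqrt{t+1}$ for every history.
\end{theorem}

\pf
By Theorem~\ref{ThMise} and Lemma~\ref{LemReg}, it suffices to prove the same
limits with $R(\ell)$ and $\ell$ in place of $\mathcal E_n$ and $\log n$. We
then take $\ell=(1\pm\eps)\log n$ and let $\eps\ra0$. The sequence
$(Y_t-Y_{t-j})_{j\leq t}$ is a random walk with the step density $w$, perturbed
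by $V_t-V_{t-j}$. The maximum of the first $N$ perturbations is $o(\sqrt N)$ in
probability.

(i) Put $N=\sqrt\ell/\sigma$, so that $t/N\ra\infty$. By Donsker's theorem, the
process $Q_{\lceil uN\rceil}/\ell$ converges in distribution to
$\mathcal Q(u)$, uniformly on bounded intervals. Further,
$$
\frac{R(\ell)^2}{N\ell}
=\max_{k\leq t+1}\frac kN\Big(1-\frac{Q_k}\ell\Big)_+.
$$
By monotonicity, the indices $k>uN$ do not contribute if
$Q_{\lceil uN\rceil}>\ell$. The lower limit of the probability of this event
tends to one as $u\ra\infty$. Hence the maximum converges in distribution to
$\Xi^2$.

(ii) Put $N=\ell^{1/3}$. By the law of large numbers,
$Q_{\lceil uN\rceil}/\ell\ra\mu^2u^3/12$ in probability, uniformly on bounded
intervals. The same argument gives the limit
$\max_uu(1-\mu^2u^3/12)=\frac34(3/\mu^2)^{1/3}$ for $R(\ell)^2/\ell^{4/3}$.

(iii) A fixed history is $M$-regular for large $M$, and
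$R(\ell)^2/\ell\ra t+1$.
\epf

We add four comments.\medskip

1) The exponents. Since $I(\omega)\leq\ell$ is equivalent to
$|\omega|\leq R(\ell)$, the proof also determines $I$. If $\mu=0$ and
$t\gg|\omega|^{2/3}$, then $I(\omega)/|\omega|^{4/3}$ converges in distribution
to $\sigma^{2/3}\Xi^{-4/3}$. If $\mu\neq0$ and $t\gg|\omega|^{1/2}$, then
$I(\omega)/|\omega|^{3/2}\ra\frac23\sqrt{2|\mu|}$ in probability.

2) Sharpness. The steps (\ref{steps}) satisfy the assumptions of
Theorem~\ref{ThLow}. The case $\mu\neq0$ therefore shows that, for $d=1$, the
exponents $3/2$ in Theorem~\ref{ThLow} and $2/3$ in Theorem~\ref{ThGen}(ii)
cannot be improved.

3) Interpretation. The density $w$ is singular only at zero. Informally, high
frequencies come from the possibility that the signal has stood still for the
last $k$ time instants. This possibility has the posterior variance $1/k$ and a
weight of about $e^{-Q_k/2}$. The smoothness of the filter is thus set by how
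fast the observations wander. The index $\beta$ does not enter the leading
term.

4) The bandwidth. The bandwidth $1/R_+$ is computed from the observations
alone, and the threshold $n_0$ in Theorem~\ref{ThMise} does not depend on $t$.
So the number of particles need not grow with time in this example.

\subsection{Extension to derivatives}
For $m\in\N$, let $\MISE^{*,(m)}_{n,t}$ be the infimum of the MISE of the
$m$-th derivative of $\hat p_t^n$ as an estimate of $p_t^{(m)}$. The infimum is
taken over kernels with $m$ derivatives in $L_2$.

\begin{theorem}
Under the conditions of Theorem~\ref{ThMise}, with $n_0$ depending also on $m$,
$$
(1-\eps)R_-^{2m+1}\leq\frac{(2m+1)\pi n}{1+\rho_t}\,\MISE^{*,(m)}_{n,t}
\leq(1+\eps)R_+^{2m+1}.
$$
\end{theorem}

\pf
Differentiation inserts the weight $\omega^{2m}$ into (\ref{mise}) and
(\ref{WL}). Its integral over $[-R_\pm,R_\pm]$ is $2R_\pm^{2m+1}/(2m+1)$. The
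weighted integral of (\ref{tail}) is still $O(1/n)$. The frequencies discarded
in the lower bound carry at most a fraction $(2m+1)(\delta+o(1))$ of the
weight. The proof of Theorem~\ref{ThMise} therefore applies with a smaller
$\delta$.
\epf

\section{Conclusion}
\label{SecVII}
For a random walk observed in Gaussian noise, the Sobolev index of the
transition kernel understates the long-run smoothness of the filter. For the
steps (\ref{steps}), the rate $n^{-2\beta/(2\beta+1)}$ improves in the long run
to $(\log n)^{3/4}/n$ without drift and to $(\log n)^{2/3}/n$ with drift. No
kernel chosen independently of the particles does better, even in the
constant.

The lower bounds do not cover other types of estimates, such as the mixtures of
transition densities in \cite{Kunsch2005}. The exact result also uses the fact
that $1/\wh w$ is a polynomial. For the general steps of Theorem~\ref{ThLow},
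we have only placed the exponent of the Fourier decay between $1$ and $3/2$.
Its value for densities with several singular points remains open.

\end{document}
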